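# Decision-Dependent Wasserstein Optimization with Expected Constraints and Bounded Losses: Exact Risk-Averse Reformulations at Order One and Hardness at Higher Finite Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust model of Fonseca and Junca, whose ambiguity set is a decision-dependent $p$-Wasserstein ball around the empirical distribution of the loss. For $p=1$ and losses with compact range, we give an exact finite-dimensional reformulation for every risk function that is nondecreasing in the convex order. Under convexity assumptions on the data, it reduces to a one-parameter family of pairs of convex programs for every law-invariant convex risk measure and, if the loss is affine in the decision, for the variance. Under the same assumptions, for affine losses in $[0,1]$ and any Lipschitz risk function of the general class, $2^{O(\delta^{-1/2})}$ convex feasibility problems give additive error $\delta$. This exponent is optimal under the Exponential Time Hypothesis when the risk function is part of the input. For $1<p<\infty$, every continuous risk function and every radius, either the worst-case risk on $[0,1]$ is constant or the model is NP-hard to solve within some additive constant.

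**Keywords:** Robust optimization · Expectation constraints · Wasserstein metric · Convex order · Computational complexity.

## 1 Introduction

This paper concerns the stochastic program

$$J=\begin{cases}\inf\limits_{x\in\mathcal X} & \Phi\big(\text{law of }F(x,\xi)\big)\\ \text{subject to} & \mathbb E[G(x,\xi)]\ge\mu .\end{cases}\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^m$, $\Phi$ is a risk function, and the random vector $\xi\in\Xi\subseteq\mathbb R^n$ is known only through a sample $\widehat\xi_1,\dots,\widehat\xi_N$. Distributionally Robust Optimization (DRO) usually protects (1) against a Wasserstein ball of distributions on $\Xi$ [8,17]. Fonseca and Junca [12] instead place the ball on the range $F(x,\Xi)\subseteq\mathbb R$, with a radius proportional to the Lipschitz constant of $F(x,\cdot)$. Their main results reformulate this model for two risk functions.

When $\Phi$ is the mean, [12, Theorem 2] covers order $p=1$ for interval ranges, and $p=2$ for ranges that are unbounded in the adverse direction. When $\Phi$ is the variance, [12, Theorem 3] addresses $p=2$ and unbounded ranges, and the sequel [13] leaves the other orders open. Related formulas for $p=2$ without support constraints appear in [4,16].

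For more general $\Phi$, regularization formulas without support constraints are given in [25], and worst-case distortion riskmetrics are studied in [19]. Suprema of ambiguity sets in a stochastic order are used in [21]. On a bounded interval, the closest work is that of Liang and Luo [18]. They show that moving the upper tail to the right endpoint is the worst case over a fixed 1-Wasserstein ball for several monotone risk measures. Their result does not cover the variance, nor the minimization over $x$, in which the center, the radius and the support all move.

For a distribution $P$ on $\mathbb R$ we write $q_P$ for its quantile function, $I_P(v)=\int_0^vq_P$, and $\bar P=I_P(1)$ for its mean. The set of distributions on a closed set $S$ is $\mathcal P(S)$.

**Definition 1 (Wasserstein distance).** *For $1\le p<\infty$, let $W_p(P,Q)=\|q_P-q_Q\|_{L^p(0,1)}$. The ball and the worst-case risk are*

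$$\mathcal B_r(P;S)=\{Q\in\mathcal P(S):W_p(P,Q)\le r\},\qquad \mathcal R_p(P,S,r)=\sup_{Q\in\mathcal B_r(P;S)}\Phi(Q).$$

On the line this is the usual optimal transport distance. We use the following case of the duality theorem of [5].

**Theorem 1.** *Let $P=\frac1N\sum_i\delta_{z_i}\in\mathcal P(S)$, let $r>0$, and let $f:S\to\mathbb R$ be upper semicontinuous and bounded below. Then*

$$\sup_{Q\in\mathcal B_r(P;S)}\mathbb E_Q[f]=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\sup_{t\in S}\big(f(t)-\lambda|t-z_i|^p\big)\Big\}.$$

We prove the following results.

- For $p=1$ and compact ranges, we extend the reformulation of [12] from the mean to every risk function that is nondecreasing in the convex order, including the variance. The range need not be an interval.
- Under convexity assumptions, fixing one scalar reduces the problem to two convex programs. This holds for all law-invariant convex risk measures, and for the variance when $F$ is affine in $x$.
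- Under these assumptions, for affine $F$ with values in $[0,1]$, we give an approximation scheme for all continuous risk functions of the general class. Its exponent is optimal under the Exponential Time Hypothesis (ETH), even for convex $\Phi$ given in the input.
- For $1<p<\infty$ we prove hardness of approximation for every continuous $\Phi$ whose worst-case risk on $[0,1]$ is not constant. Thus the restriction to $p=1$ for bounded ranges in [12, Theorem 2] is necessary for tractability, unless P = NP. We also show that the half-line case of [12, Theorem 3] is incorrect.

Section 2 states these results. Sections 3 and 4 specialize them to inventory and portfolio problems, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem formulation and main results

Except in Proposition 1, we work under the following hypothesis.

**Assumption 1 (Lipschitz, compact range).** *For each $x\in\mathcal X$, the functions $F(x,\cdot)$ and $G(x,\cdot)$ are Lipschitz with constants $\gamma_{x,F}$ and $\gamma_{x,G}$, and $F(x,\Xi)$ is compact.*

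Let $A_F(x)$ and $B_F(x)$ be the minimum and maximum of $F(x,\Xi)$, and let $A_G(x)=\inf G(x,\Xi)\ge-\infty$. Fix $\varepsilon>0$ and put

$$z_i(x)=F(x,\widehat\xi_i),\qquad P_x=\frac1N\sum_i\delta_{z_i(x)},\qquad P_x^G=\frac1N\sum_i\delta_{G(x,\widehat\xi_i)},\qquad r_x=\varepsilon\gamma_{x,F}.$$

The model of [12] is

$$\widehat J_N(\varepsilon)=\begin{cases}\inf\limits_{x\in\mathcal X} & R(x):=\mathcal R_p\big(P_x,F(x,\Xi),r_x\big)\\ \text{subject to} & \bar Q\ge\mu\ \text{ for all }Q\in\mathcal B_{\varepsilon\gamma_{x,G}}\big(P^G_x;\overline{G(x,\Xi)}\big).\end{cases}\tag{2}$$

As in [12, Theorem 2] and [13, Lemma 2], the distributions in each ball are supported on the corresponding range. A problem is *equivalent* to (2) if it has the same feasible decisions and, after optimizing its auxiliary variables, the same objective. For $p=1$, the feasible set of (2) turns out to be $\mathbb X=\mathbb X_1\cup\mathbb X_2$, where

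$$\mathbb X_1=\Big\{x\in\mathcal X:\frac1N\sum_iG(x,\widehat\xi_i)-\varepsilon\gamma_{x,G}\ge\mu\Big\},\qquad \mathbb X_2=\{x\in\mathcal X:A_G(x)\ge\mu\}.$$

The convex order $P\preceq Q$ means that $\mathbb E_Pf\le\mathbb E_Qf$ for all convex $f$. It is equivalent to $\bar P=\bar Q$ and $I_P\ge I_Q$ [23, Section 3.A].

**Definition 2.** *A real function $\Phi$ on compactly supported distributions is* risk averse *if $P\preceq Q$ implies $\Phi(P)\le\Phi(Q)$. It is* monotone *if $q_P\le q_Q$ implies $\Phi(P)\le\Phi(Q)$, and* convex *if $Z\mapsto\Phi(\text{law of }Z)$ is convex on $L^\infty(0,1)$.*

The mean, the variance, the semivariance and all law-invariant convex risk measures are risk averse [11,20]. So are sums, maxima and minima of these. We call $\Phi$ *continuous* if it is continuous on the compact space $(\mathcal P([0,1]),W_1)$, and we denote its modulus of continuity there by $\omega$.

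The algorithmic statements need one more hypothesis.

**Assumption 2 (Convexity).** *The set $\mathcal X$ is convex. The functions $F(x,\xi)$, $-G(x,\xi)$, $\gamma_{x,F}$ and $\gamma_{x,G}$ are convex in $x$.*

Under Assumption 2, the sets $\mathbb X_1,\mathbb X_2$ and the function $B_F$ are convex. If $F$ is affine in $x$, then $A_F$ is concave.

### 2.1 Risk averse case

For $\eta\in[A_F(x),B_F(x)]$ with $|\eta-\bar P_x|\le r_x$, define $P_{x,\eta}$ by

$$I_{P_{x,\eta}}(v)=\max\Big\{A_F(x)v,\ \ I_{P_x}(v)-\frac{r_x+\bar P_x-\eta}{2},\ \ \eta-B_F(x)(1-v)\Big\}.\tag{3}$$

Lemma 1 shows that this is a distribution with mean $\eta$ and at most $N+2$ atoms. It is obtained from $P_x$ by moving a lower tail to $A_F(x)$ and an upper tail to $B_F(x)$.

**Theorem 2.** *If $p=1$ and $\Phi$ is risk averse, then (2) is equivalent to*

$$\widehat J_N(\varepsilon)=\inf_{x\in\mathbb X}\ \sup\Big\{\Phi(P_{x,\eta}):\ \max\{A_F(x),\bar P_x-r_x\}\le\eta\le\min\{B_F(x),\bar P_x+r_x\}\Big\}.\tag{4}$$

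The inner problem has one scalar variable, and $\Phi$ need not be continuous, monotone or convex. For the mean, the supremum is $\min\{B_F(x),\bar P_x+r_x\}$, which recovers part 1 of [12, Theorem 2].

Even for the mean, (4) is generally not convex in $x$. The next three subsections show how to solve it globally.

### 2.2 Monotone case

Let $\Sigma_j(x)$ be the sum of the $j$ largest numbers among $z_1(x),\dots,z_N(x)$. For $y_1\le\dots\le y_N\le b$, let $q_y$ equal $y_i$ on $(\frac{i-1}N,\frac iN]$. Let $Q_{y,b,t}$ have quantile function $q_y$ on $(0,t)$ and $b$ on $(t,1)$.

**Theorem 3.** *If $p=1$ and $\Phi$ is risk averse and monotone, then (2) is equivalent to*

$$\widehat J_N(\varepsilon)=\inf_{t\in[0,1]}\begin{cases}\inf\limits_{x\in\mathbb X,\,y,\,b} & \Phi(Q_{y,b,t})\\ \text{subject to} & y_1\le\dots\le y_N\le b,\quad B_F(x)\le b,\\ & \Sigma_j(x)\le y_{N-j+1}+\dots+y_N\quad\forall j\le N,\\ & \varepsilon\gamma_{x,F}\le\int_t^1(b-q_y)\quad\text{if }t>0.\end{cases}\tag{5}$$

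*If $\Phi$ is also convex and Assumption 2 holds, the inner problem is convex on each of $\mathbb X_1$ and $\mathbb X_2$. If $0\le F\le1$ and $\Phi$ is continuous, restricting $t$ to multiples of $1/k$, for $k\in\mathbb N$, raises the value by at most $\omega(1/k)$.*

### 2.3 Variance case

**Theorem 4.** *If $p=1$ and $\Phi$ is the variance, then (2) is equivalent to*

$$\widehat J_N(\varepsilon)=\inf_{\lambda\ge0}\begin{cases}\inf\limits_{x\in\mathbb X,\,a,b,c,s} & \lambda\varepsilon\gamma_{x,F}+\frac1N\sum_is_i\\ \text{subject to} & s_i\ge(z_i(x)-c)^2\quad\forall i,\\ & s_i\ge(a-c)^2-\lambda(z_i(x)-a)\quad\forall i,\\ & s_i\ge(b-c)^2-\lambda(b-z_i(x))\quad\forall i,\\ & a\le A_F(x),\quad B_F(x)\le b.\end{cases}\tag{6}$$

*If Assumption 2 holds and $F$ is affine in $x$, the inner problem is convex on each of $\mathbb X_1$ and $\mathbb X_2$. If $0\le F\le1$, restricting $\lambda$ to $\{0,\frac1k,\dots,2\}$ raises the value by at most $1/k$.*

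### 2.4 Approximation in the general case

For statements about running time we fix a norm $\ell_\alpha$, $1\le\alpha\le\infty$, with dual norm $\|\cdot\|_*$. A *linear instance* has $F=G=\langle x,\xi\rangle$ and $\gamma_{x,F}=\gamma_{x,G}=\|x\|_*$. Its sample and level $\mu$ are rational, $\mathcal X$ and $\Xi$ are polytopes given by rational inequalities, and $0\le F\le1$ on $\mathcal X\times\Xi$. A feasible $x$ is *$\delta$-optimal* if $R(x)\le\widehat J_N(\varepsilon)+\delta$. The ETH [15] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$ times a polynomial.

**Theorem 5.** *Let $p=1$.*

1. *Suppose that Assumption 2 holds, $F$ is affine in $x$, $0\le F\le1$, $\mathbb X\neq\emptyset$, and $\Phi$ is continuous and risk averse. For each $k\in\mathbb N$, a $2\omega(8/k)$-optimal decision can be found from $2^{O(\sqrt k)}$ convex feasibility problems and $2^{O(\sqrt k)}$ evaluations of $\Phi$. The feasibility problems do not depend on $\Phi$. For linear instances with $\alpha\in\{1,\infty\}$ and rational $\varepsilon$, the time apart from the evaluations is $2^{O(\sqrt k)}$ times a polynomial in the input size.*
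2. *Let the input be a linear instance with $\varepsilon=1/8$, together with a convex risk averse $\Phi$ with $\omega(t)\le2t$, written as a maximum of affine functions of finitely many values of $I_Q$. Under the ETH, no algorithm finds a $\delta$-optimal decision in time $2^{o(\delta^{-1/2})}$ times a polynomial in the input size.*

The instances in part 2 would be convex programs at radius zero, so their difficulty comes from the ambiguity set.

### 2.5 Choice of Wasserstein order

**Theorem 6.** *Fix a continuous $\Phi$ and $\varepsilon>0$, and let $\Psi_p(P)=\mathcal R_p(P,[0,1],\varepsilon)$ for $P\in\mathcal P([0,1])$.*

1. *If $\Phi$ is risk averse, then so is $\Psi_1$.*
2. *If $1<p<\infty$ and $\Psi_p$ is not constant, then $\Psi_p$ is not risk averse. Moreover, for some $\delta>0$ it is NP-hard to find a $\delta$-optimal decision of (2) on linear instances, even when $\mathcal X$ lies in the unit simplex.*

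Part 2 applies to the mean for every $\varepsilon<1$, to the variance for every $\varepsilon<2^{-1/p}$, and to any nonconstant continuous $\Phi$ for all small $\varepsilon$. In contrast, the usual ball on $\Xi$ gives a convex problem at every order when $\Phi$ is the mean and the instance is linear.

One finite endpoint can already cause hardness. In [12, Theorem 3] and [13, Theorem 3], the worst-case variance for $p=2$ is stated to be $(\sqrt{\operatorname{Var}P_x}+r_x)^2$ when the range is $\mathbb R$ or $[0,\infty)$. This is correct on $\mathbb R$. Since the expression is risk averse in $P_x$, the next result shows that it fails on $[0,\infty)$.

**Proposition 1.** *Let $p=2$, let $\Phi$ be the variance, and let $0<\varepsilon\le1/2$. Then $\mathcal R_2(\cdot,[0,\infty),\varepsilon)$ is not risk averse. For some $\delta>0$ it is NP-hard to find a $\delta$-optimal decision of (2) when $F=G=\langle x,\xi\rangle$, $\gamma_{x,F}=\gamma_{x,G}=\|x\|_*$, $\Xi=\mathbb R^n_+$, and $\mathcal X$ is a rational polytope in the unit simplex.*

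## 3 Newsvendor problem

Let $\mathcal X=\Xi=[0,\infty)$. With unit cost $c$ and price $\pi\ge c>0$, the loss is $F(x,\xi)=cx-\pi\min\{\xi,x\}$. A bound $\beta$ on the expected shortage corresponds to $G(x,\xi)=-(\xi-x)^+$ and $\mu=-\beta$. We take $\gamma_{x,F}=\pi$ and $\gamma_{x,G}=1$.

Assumptions 1 and 2 hold and $\mathbb X_2$ is empty. Hence Theorem 3 gives a single convex program for each $t$, for any law-invariant convex risk measure. The worst case has a simple description.

**Proposition 2.** *Let $p=1$, let $\Phi$ be monotone and risk averse, and let $\widehat q$ be the quantile function of the observed demands. Choose $\theta\in[0,1]$ with $\int_0^\theta\min\{\widehat q,x\}=\varepsilon$, or $\theta=1$ if there is no solution. Then $R(x)$ is the risk of the loss when the lowest fraction $\theta$ of the demands is replaced by zero.*

## 4 Portfolio optimization

Let $F=G=\langle x,\xi\rangle$ with the Euclidean norm, and let $\Phi$ be the variance. Suppose that $\mathcal X$ is a polytope and that the returns lie in a polytope $\Xi=\{\xi:H\xi\le h\}$. By linear programming duality, the last line of (6) holds exactly when there are $u,w\ge0$ with

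$$H^Tu=x,\qquad h^Tu\le b,\qquad H^Tw=-x,\qquad h^Tw\le-a.$$

The set $\mathbb X_2$ is described in the same way. Thus, for $p=1$ and returns scaled so that $0\le F\le1$, the robust mean-variance problem is solved within $1/k$ by $4k+2$ second-order cone programs. For $1<p<\infty$ and $\varepsilon<2^{-1/p}$, Theorem 6 shows that the same problem is NP-hard to approximate, even without short selling.

## 5 Conclusions and future work

For losses with compact range, the order-one model has an exact reformulation for every risk averse objective, and under our convexity and continuity assumptions it can be solved globally to any additive accuracy. At every higher finite order, each continuous objective with nonconstant worst-case risk on $[0,1]$ gives an NP-hard problem. We have not treated $p=\infty$ or discontinuous objectives that are not risk averse, such as Value-at-Risk. The empirical performance of (5) and (6) also remains to be studied.

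## A Proofs of Lemmas and Theorems

Section A.1 finds the worst distribution with a given mean and proves Theorem 2. Section A.2 derives the convex programs, and Section A.3 gives the approximation scheme. Sections A.4 and A.5 contain the lower bounds.

We repeatedly use a *shrinking step*. Suppose that $P,Q$ live on an interval and $W_p(Q,P)\le r+\theta$ with $\theta>0$. The distribution $Q'$ with quantile function $(rq_Q+\theta q_P)/(r+\theta)$ lives on the same interval and satisfies $W_p(Q',P)\le r$ and $W_p(Q',Q)\le\theta$. Since $W_1\le W_p$, for continuous $\Phi$ this gives

$$|\mathcal R_p(P,[0,1],r)-\mathcal R_p(P',[0,1],r')|\le\omega\big(W_p(P,P')+|r-r'|\big).\tag{7}$$

All the distances $W_p$ induce the same topology on $\mathcal P([0,1])$, so $\Psi_p$ is continuous.

### A.1 The worst distribution with a given mean

Define

$$D(Q,P)=\bar Q-\bar P+2\max_{v\in[0,1]}\big(I_P(v)-I_Q(v)\big)=\max_{v\in[0,1]}\Big\{\int_0^v(q_P-q_Q)+\int_v^1(q_Q-q_P)\Big\}.$$

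The second expression shows that $D$ satisfies the triangle inequality and that $|\bar Q-\bar P|\le D(Q,P)\le W_1(Q,P)$. The first shows that $D(Q,P)=0$ if $Q\preceq P$. The quantity $D$ plays the role of the barycentric transport cost of [14]. The next lemma is a counterpart, confined to an interval, of the Wasserstein projections in the convex order of [1].

For $P\in\mathcal P([a,b])$ and $0\le s\le t\le1$, let $P^{s,t}$ have quantile function $a$ on $(0,s)$, $q_P$ on $(s,t)$, and $b$ on $(t,1)$.

**Lemma 1.** *Let $P\in\mathcal P([a,b])$, $\eta\in[a,b]$, $|\eta-\bar P|\le r$, and $d=(r+\bar P-\eta)/2$. Then*

$$I(v)=\max\{av,\ I_P(v)-d,\ \eta-b(1-v)\}$$

*equals $I_{P_\eta}(v)$ for a distribution $P_\eta$ of the form $P^{s,t}$, with mean $\eta$ and $W_1(P_\eta,P)\le r$. Every $Q\in\mathcal P([a,b])$ with $\bar Q=\eta$ and $D(Q,P)\le r$ satisfies $Q\preceq P_\eta$.*

*Proof.* Call the three functions $f_1,f_2,f_3$. Since $d\ge0$ and $\eta\le b$, we have $I(0)=0$. Since $a\le\eta$ and $\bar P-d\le\eta$, we have $I(1)=\eta$.

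The differences $f_2-f_1$ and $f_3-f_2$ are nondecreasing, so the largest index attaining the maximum is nondecreasing in $v$. Hence there are $s\le t$ such that $I$ equals $f_1,f_2,f_3$ on $(0,s),(s,t),(t,1)$ respectively. Thus $I=I_{P^{s,t}}$. The quantile function of $P^{s,t}$ is at most $q_P$ before $s$ and at least $q_P$ after $s$. Therefore

$$W_1(P_\eta,P)=\eta-\bar P+2\big(I_P(s)-I(s)\big)\le\eta-\bar P+2d=r.$$

For $Q$ as in the statement, $a\le q_Q\le b$ gives $I_Q\ge f_1$ and $I_Q\ge f_3$, while $D(Q,P)\le r$ gives $I_Q\ge f_2$. So $I_Q\ge I$, and the means agree. ∎

*Proof (Theorem 2).* The mean of every distribution in the ball for $G$ is at least $\max\{\bar P^G_x-\varepsilon\gamma_{x,G},A_G(x)\}$. To attain this bound, mix $P_x^G$ with a point mass at $A_G(x)$, or at a sufficiently negative point of the range if $A_G(x)=-\infty$. Such a mixture lowers the mean by exactly its $W_1$ distance from $P^G_x$. Hence the feasible set is $\mathbb X$.

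Apply Lemma 1 with $P=P_x$, $a=A_F(x)$, $b=B_F(x)$ and $r=r_x$. Each $P_{x,\eta}$ is supported on $\{a,b,z_1(x),\dots,z_N(x)\}\subseteq F(x,\Xi)$, so it belongs to the ball. Conversely, each $Q$ in the ball has its mean in the interval of (4) and satisfies $Q\preceq P_{x,\bar Q}$. ∎

The same argument shows that $R(x)$ is unchanged if $F(x,\Xi)$ is replaced by $[A_F(x),B_F(x)]$.

*Proof (Theorem 6, part 1).* Let $P\preceq P'$ and $Q\in\mathcal B_\varepsilon(P;[0,1])$. Then $D(Q,P')\le D(Q,P)+D(P,P')\le\varepsilon$. By Lemma 1, some member of $\mathcal B_\varepsilon(P';[0,1])$ dominates $Q$ in the convex order. ∎

### A.2 Proofs of Theorems 3 and 4 and Proposition 2

*Proof (Theorem 3).* Write $T_Q(v)=\int_v^1q_Q$. We first recall why $T_Q\le T_{Q'}$ implies $\Phi(Q)\le\Phi(Q')$. Choose $\theta$ so that the distribution $Q''$ with quantile function $\max\{q_Q,\theta\}$ has mean $\bar Q'$. There is $v_0$ such that $T_{Q''}$ is affine on $[0,v_0]$ and equals $T_Q$ on $[v_0,1]$. Since $T_{Q'}$ is concave, $T_{Q''}\le T_{Q'}$ everywhere. Thus $Q''\preceq Q'$ and $\Phi(Q)\le\Phi(Q'')\le\Phi(Q')$.

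Let $(t,x,y,b)$ be feasible in (5), put $Q'=Q_{y,b,t}$, and let $Q$ lie in the ball at $x$. For $v\ge t$ we have $T_Q(v)\le b(1-v)=T_{Q'}(v)$. The constraints on $\Sigma_j$ give $T_{P_x}(v)\le\int_v^1q_y$ at multiples of $1/N$, and hence everywhere by linear interpolation. So for $v<t$,

$$T_Q(v)\le T_{P_x}(v)+r_x\le\int_v^1q_y+\int_t^1(b-q_y)=T_{Q'}(v).$$

Therefore $R(x)\le\Phi(Q')$.

Conversely, given $x\in\mathbb X$, let $y$ list the $z_i(x)$ in increasing order and let $b=B_F(x)$. Take $t=0$ if $b-\bar P_x\le r_x$. Otherwise take $t$ with $\int_t^1(b-q_y)=r_x$. This point is feasible and $Q_{y,b,t}$ lies in the ball, so its objective value is $R(x)$.

If $0\le F\le1$, rounding this $t$ down to a multiple of $1/k$ preserves feasibility and moves $Q_{y,b,t}$ by at most $1/k$ in $W_1$. Finally, for fixed $t$ the quantile function of $Q_{y,b,t}$ is linear in $(y,b)$, and each $\Sigma_j$ is convex under Assumption 2. This proves the convexity claim. ∎

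*Proof (Proposition 2).* The loss is nonincreasing in the demand, and it equals $B_F(x)=cx$ at zero demand. Hence $\int_{1-\theta}^1(cx-q_{P_x})=\pi\int_0^\theta\min\{\widehat q,x\}$. Since $r_x=\pi\varepsilon$, the stated distribution is the maximizer found in the previous proof, with $t=1-\theta$. ∎

*Proof (Theorem 4).* Fix $x\in\mathbb X$. If $r_x=0$, the range is a point and both objectives are zero, already with $\lambda=0$. So let $r_x>0$, and fix $a\le A_F(x)$ and $b\ge B_F(x)$.

We use the usual exchange of infimum and supremum for the variance, as in [16,17]. On $\mathcal P([a,b])$ we have $\operatorname{Var}Q=\min_{c\in[a,b]}\mathbb E_Q(\zeta-c)^2$. The expectation is continuous, convex in $c$ and affine in $Q$, and both variables range over compact convex sets. The minimax theorem [9] and Theorem 1 give

$$\mathcal R_1(P_x,[a,b],r_x)=\inf_{c\in[a,b],\,\lambda\ge0}\Big\{\lambda r_x+\frac1N\sum_i\max_{t\in[a,b]}\big((t-c)^2-\lambda|t-z_i(x)|\big)\Big\}.\tag{8}$$

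Allowing $c\in\mathbb R$ does not lower the value. The function of $t$ is convex on each side of $z_i(x)$, so its maximum is attained at $a$, $z_i(x)$ or $b$. These are the three constraints on $s_i$. The left side of (8) is smallest for $[a,b]=[A_F(x),B_F(x)]$, where it equals $R(x)$. This proves the equivalence. Convexity for fixed $\lambda$ is clear from (6).

Now let $0\le F\le1$ and take this smallest interval. If $r_x\ge1$, then $\lambda=0$ is optimal in (8), because each maximum is 1-Lipschitz in $\lambda$. Suppose that $r_x<1$. For $\lambda\ge2$ each maximum equals $(z_i(x)-c)^2$, so we may assume $\lambda\le2$. Rounding $\lambda$ up to a multiple of $1/k$ does not increase the maxima, and it adds at most $1/k$ to $\lambda r_x$. ∎

### A.3 The approximation scheme

The scheme guesses $I_{P_x}$ and imposes the guess as a stochastic dominance constraint, which is convex as in [7]. The number of guesses is governed by Bronshtein's entropy bound for convex functions [6]. We need a constructive version of that bound.

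**Lemma 2.** *In time $2^{O(\sqrt k)}$ one can list rational, continuous, piecewise linear functions with $O(k^{3/2})$ pieces such that, for each $P\in\mathcal P([0,1])$, some listed $h$ satisfies $\|I_P-h\|_\infty\le1/k$.*

*Proof.* Let $\Lambda_{ji}$ be the tent of height one over the $i$-th dyadic interval of length $2^{-j}$. The Faber–Schauder expansion is

$$I_P(v)=\bar Pv-\sum_{j\ge0}\sum_{i=1}^{2^j}e_{ji}\Lambda_{ji}(v).$$

Here $2e_{ji}$ is the integral of $q_P$ over the right half of the interval minus its integral over the left half. Since $q_P$ is nondecreasing with values in $[0,1]$, we have $e_{ji}\ge0$ and $\sum_ie_{ji}\le2^{-j}$.

Let $J$ be the least integer with $4^J\ge8k$, and put $\theta_j=4^{-J}2^{-\lfloor|j-J|/2\rfloor}$. Round $\bar P$ down to a multiple of $4^{-J}$, and each $e_{ji}$ down to a multiple of $\theta_j$. The uniform error is at most $4^{-J}+\sum_j\theta_j\le8\cdot4^{-J}\le1/k$.

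Level $j$ is now described by $2^j$ nonnegative integers whose sum is at most $n_j=2^{2J-j+|j-J|/2}$. All levels $j>3J$ vanish. If $u\le U$ denote the numbers $2^j$ and $n_j$ in increasing order, the binomial bound gives at most $(2eU/u)^u$ choices at level $j$. With $l=|j-J|$, the logarithm of this number is $O(2^{J-l/2}(l+1))$. The sum over all levels is $O(2^J)=O(\sqrt k)$. We list all these choices. ∎

*Proof (Theorem 5, part 1).* Put $\delta=1/k$ and $\Gamma=\{0,\delta,\dots,1\}$. Take each $h$ from Lemma 2, each $a\le b$ in $\Gamma$, each $r\in\Gamma\cup\{\infty\}$, and each $l\in\{1,2\}$. Find a point $x\in\mathbb X_l$, if one exists, such that

$$I_{P_x}\ge h-\delta,\qquad \bar P_x\le h(1)+\delta,\qquad a\le A_F(x),\qquad B_F(x)\le b,\qquad r_x\le r.\tag{9}$$

These constraints are convex, because $I_{P_x}(v)=\max_\theta\{v\theta-\frac1N\sum_i(\theta-z_i(x))^+\}$ is concave in $x$. The first one need only be imposed at multiples of $1/N$ and at the breakpoints of $h$. For linear instances with $\alpha\in\{1,\infty\}$, this formula and the duality in Section 4 turn (9) into a linear program of size polynomial in the input and $k$.

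Let $x^*\in\mathbb X$, with data $P_*,a_*,b_*,r_*$. Choose $h$ within $\delta$ of $I_{P_*}$. Round $a_*$ down and $b_*,r_*$ up in $\Gamma$, taking $r=\infty$ if $r_*>1$. The corresponding system (9) is solved by $x^*$ for some $l$, so the procedure has found a solution $x$. It satisfies $I_{P_x}\ge I_{P_*}-2\delta$ and $\bar P_x\le\bar P_*+2\delta$. Hence $D(P_x,P_*)\le6\delta$.

Let $Q$ lie in the ball at $x$. Then $Q\in\mathcal P([a,b])$ and $D(Q,P_*)\le r_*+7\delta$. This follows from the triangle inequality if $r_*\le1$, and from $D\le1$ otherwise. Lemma 1 gives $Q'\succeq Q$ on $[a,b]$ with $W_1(Q',P_*)\le r_*+7\delta$.

Project $Q'$ onto $[a_*,b_*]$. This moves it by at most $\delta$ and does not increase its distance from $P_*$. The shrinking step then gives $Q''\in\mathcal B_{r_*}(P_*;[a_*,b_*])$ with $W_1(Q',Q'')\le8\delta$. Therefore

$$\Phi(Q)\le\Phi(Q')\le\Phi(Q'')+\omega(8\delta)\le R(x^*)+\omega(8\delta).$$

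Since $Q$ and $x^*$ were arbitrary, the best of the points found is $\omega(8\delta)$-optimal.

It remains to compare these points. By Theorem 2, $R(x)$ is the supremum of $\Phi(P_x^{s,t})$ subject to $W_1(P_x^{s,t},P_x)\le r_x$. Rounding $s$ down and $t$ up in $\Gamma$ preserves this constraint and moves the distribution by at most $2\delta$. So $O(k^2)$ evaluations give an estimate in $[R(x)-\omega(2\delta),R(x)]$. The point with the least estimate is $2\omega(8\delta)$-optimal. ∎

### A.4 Optimality of the exponent

All our reductions use the same embedding. For $y\in[0,1]^m$ and $N\le m$, write $P[y]=\frac1N\sum_{i\le N}\delta_{y_i}$.

**Lemma 3.** *Let $\Phi$ be continuous, let $Y\subseteq[0,1]^m$ be a nonempty rational polytope, and let $K>m$ be an integer. In polynomial time one can construct a linear instance whose feasible decisions $x(y)$ are parametrized by $y\in Y$, lie in the unit simplex, and satisfy*

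$$|R(x(y))-\Psi_p(P[y])|\le\omega\big(\varepsilon(m+1)/K\big).$$

*Proof.* Set

$$x(y)=\Big(\frac yK,\ \frac1K,\ 1-\frac{1+\sum_iy_i}{K}\Big),\qquad \Xi=\operatorname{conv}\{0,Ke_1,\dots,Ke_{m+1},e_{m+2}\},$$

and take $\mathcal X=x(Y)$, $\widehat\xi_i=Ke_i$ and $\mu=0$. The range is $[0,1]$ for every decision, so the expected value constraint always holds. Moreover, $z_i(x(y))=y_i$ and $1-(m+1)/K\le\|x(y)\|_*\le1$. Apply (7). ∎

*Proof (Theorem 5, part 2).* Take a formula with $\nu$ variables and three literals per clause. Consider the vectors $w\in[-1,1]^\nu$ for which, in each clause, the sum of the three terms $\pm w_j$, signed according to the literals, is at least $-1$. This polytope contains $0$ and all satisfying assignments. If one of its points has $\min_j|w_j|\ge1/2$, then the signs of that point satisfy the formula.

Put $N=4\nu$ and $\sigma=1/(8N^2)$. Let $\beta_0=0$, and for $1\le j\le\nu$ let $\beta_j=2\sigma w_j$ and $\beta_{\nu+j}=-\sigma w_j$. Let $P$ be uniform on the points

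$$z_i=\frac{2i-1}{2N}+N(\beta_i-\beta_{i-1})\quad(i\le2\nu),\qquad z_i=\frac12\quad(2\nu<i\le N).$$

For $i\le2\nu$ we have $z_i\in[\frac{i-1}N,\frac iN]$. So the points are sorted, and $I_P(i/N)=i^2/(2N^2)+\beta_i$ for these $i$.

For $s\le t$ define $C_Q(s,t)=\int_0^sq_Q+\int_t^1(1-q_Q)$. It is nonnegative on $\mathcal P([0,1])$ and 1-Lipschitz in $W_1$, and its negative is convex and risk averse in $Q$. Put

$$s_j=\frac jN,\qquad t_j=\frac34+s_j^2,\qquad s_j'=s_j+\frac14,\qquad \kappa_j=\frac{(s_j')^2}2+\frac14.$$

With $\varepsilon=1/8$ we obtain

$$C_P(s_j,t_j)=\varepsilon+2\sigma w_j,\qquad C_P(s_j',\tfrac12)=\kappa_j-\sigma w_j\ge\tfrac14.$$

The function

$$\Phi(Q)=\max_{j\le\nu}\big\{\kappa_j-\varepsilon-C_Q(s_j,t_j)-C_Q(s_j',\tfrac12)\big\}$$

has the required properties. Every $Q\in\mathcal B_\varepsilon(P;[0,1])$ satisfies

$$C_Q(s_j,t_j)\ge2\sigma w_j^+,\qquad C_Q(s_j',\tfrac12)\ge\kappa_j-\sigma w_j-\varepsilon.\tag{10}$$

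For fixed $j$, move $(s,t)$ along the polygonal path from $(0,1)$ through $(s_j,t_j)$ to $(s_j',\frac12)$. Stop when $C_P(s,t)=W_1(P^{s,t},P)$ reaches $\varepsilon$, and let $Q=P^{s,t}$. Then $C_Q(s_j',\frac12)=C_P(s_j',\frac12)-\varepsilon$. Also $C_Q(s_j,t_j)$ equals $C_P(s_j,t_j)-\varepsilon$ if we stop on the first segment, and zero otherwise. So both bounds in (10) are attained together, and

$$\Psi_1(P)=\max_j\big(\sigma w_j-2\sigma w_j^+\big)=-\sigma\min_j|w_j|.$$

Apply Lemma 3 to the polytope of vectors $(z,(1+w)/2)$, with $K$ large enough that the error is at most $\delta=\sigma/6$. If the formula is satisfiable, a $\delta$-optimal decision has $\Psi_1(P)\le-\sigma+3\delta=-\sigma/2$, so it yields a satisfying assignment. Since $\delta^{-1/2}=\Theta(\nu)$, the stated running time would contradict the ETH. ∎

### A.5 Higher orders

**Lemma 4.** *Let $\Phi$ be continuous and $1<p<\infty$. If $\Psi_p$ is not constant, there are $P_0\preceq P_1$ in $\mathcal P([0,1])$ with $\Psi_p(P_0)>\Psi_p(P_1)$.*

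*Proof.* Let $\mathcal M$ be the compact set of maximizers of $\Phi$ on $\mathcal P([0,1])$, and let $\rho(q)=\min_{Q\in\mathcal M}\|q-q_Q\|_p$. The function $\rho$ is 1-Lipschitz on $L^p$. Balls are compact, so

$$\Psi_p(P)=\max\Phi\quad\Longleftrightarrow\quad\rho(q_P)\le\varepsilon.\tag{11}$$

Thus $\rho$ exceeds $\varepsilon$ at some quantile function with values in $[0,1]$, and it vanishes at another.

Let $\mathcal C$ be the set of $q\in C^1[0,1]$ with $q(0)=0$, $q(1)=1$ and $\min q'>0$. It is convex, and it is $L^p$-dense among these quantile functions. Choose $q_0,q_1\in\mathcal C$ with $\rho(q_0)<\varepsilon<\rho(q_1)$, and let $q_\theta=(1-\theta)q_0+\theta q_1$. Let $\theta^*<1$ be the largest $\theta$ with $\rho(q_\theta)=\varepsilon$, and put $q=q_{\theta^*}$. Take $Q\in\mathcal M$ such that $\Delta=q_Q-q$ has norm $\varepsilon$, and set $\psi=|\Delta|^{p-1}\operatorname{sgn}\Delta$.

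Since $-q\le\Delta\le1-q$ and $p>1$, we have

$$\liminf_{v\downarrow0}\psi(v)\ge0\ge\limsup_{v\uparrow1}\psi(v).$$

If $\psi$ agreed almost everywhere with a nondecreasing function, it would therefore vanish, contradicting $\|\Delta\|_p=\varepsilon$. So the distributional derivative of $\psi$ is not nonnegative. Hence there is $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\psi\varphi'>0$. It follows that

$$\frac{d}{d\tau}\|\Delta-\tau\varphi'\|_p^p\Big|_{\tau=0}=-p\int\psi\varphi'<0.$$

Fix $\tau>0$ so small that $\rho(q+\tau\varphi')<\varepsilon$ and $q_\theta+\tau\varphi'\in\mathcal C$ for all $\theta\in[0,1]$. For $\theta$ slightly larger than $\theta^*$,

$$\rho(q_\theta+\tau\varphi')<\varepsilon<\rho(q_\theta).$$

Let $P_0$ and $P_1$ have quantile functions $q_\theta+\tau\varphi'$ and $q_\theta$. Then $I_{P_0}=I_{P_1}+\tau\varphi$, so $P_0\preceq P_1$. By (11), $\Psi_p(P_0)=\max\Phi>\Psi_p(P_1)$. ∎

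To deduce hardness we use Label Cover [2,22]. An instance consists of a bipartite graph with edge set $E$ and a map $\pi_e:[L]\to[L]$ for each edge, where $[L]=\{1,\dots,L\}$. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\theta>0$ there is $L$ such that it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\theta$ of the edges. The polytope and the rounding below follow the reductions from two-prover games to quadratic programming in [3,10].

**Lemma 5.** *Let $\Psi$ be continuous on $\mathcal P([0,1])$, with $\Psi(P_0)>\Psi(P_1)$ for some $P_0\preceq P_1$. For some $\delta>0$, minimizing $\Psi(P[y])$ within $\delta$ over a rational polytope $Y\subseteq[0,1]^m$ is NP-hard.*

*Proof.* By Strassen's theorem [24], there is a martingale coupling of $P_0$ and $P_1$. Using conditional quantiles, we obtain $g:[0,1]^2\to[0,1]$ with law $P_1$ such that $u\mapsto\int_0^1g(u,v)\,dv$ has law $P_0$. Approximate $g$ in $L^1$ by a rational step function on a square grid. By continuity, we may assume that $P_1$ is uniform on the entries of a rational matrix $(g_{jl})\in[0,1]^{M\times M}$ and that $P_0$ is uniform on its row means $\bar g_j$.

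Put $\delta=(\Psi(P_0)-\Psi(P_1))/3$. Choose a rational $\theta>0$ such that $W_1(P,P_0)\le\sqrt\theta$ implies $\Psi(P)\ge\Psi(P_0)-\delta$. Take a Label Cover instance for this $\theta$. Introduce variables $w_{ui}\ge0$, for vertices $u$ and labels $i$, subject to

$$\sum_iw_{ui}\le1,\qquad w_{vi}=\sum_{i':\,\pi_e(i')=i}w_{ui'}\quad\text{for all }e=(u,v)\text{ and }i\in[L].$$

For each edge $e=(u,v)$, each $j\in[M]$, and each map $f:[L]\to[M]$, let

$$z_{e,j,f}=\bar g_j+\sum_iw_{vi}\,(g_{j,f(i)}-\bar g_j).$$

This is a convex combination of numbers in $[0,1]$. Let $Y$ be the polytope of vectors $y=(z,w)$, with $N=|E|M^{L+1}$. It has polynomial size, and it is nonempty because $w=0$ is allowed.

If a labeling satisfies every edge, its indicator vector gives $P[y]=P_1$.

For any $y\in Y$, put $c(w)=|E|^{-1}\sum_{(u,v)\in E}\sum_iw_{vi}^2$. Label the vertices independently, giving $u$ the label $i$ with probability at least $w_{ui}$. The edge $e=(u,v)$ is satisfied with probability at least $\sum_{i'}w_{ui'}w_{v,\pi_e(i')}=\sum_iw_{vi}^2$. So some labeling satisfies a fraction at least $c(w)$ of the edges.

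For uniformly random $f$, the variables $g_{j,f(i)}-\bar g_j$, $i\in[L]$, are independent and centered, with variance at most one. Hence the average of $(z_{e,j,f}-\bar g_j)^2$ is at most $c(w)$, and $W_1(P[y],P_0)\le\sqrt{c(w)}$.

In a satisfiable instance, a $\delta$-optimal point has $\Psi(P[y])\le\Psi(P_0)-2\delta$, which forces $c(w)>\theta$. In the other case, every point has $c(w)\le\theta$. Computing $c(w)$ distinguishes the two cases. ∎

*Proof (Theorem 6, part 2).* The first assertion is Lemma 4. By (7), Lemma 5 applies to $\Psi_p$ and gives a constant $\delta_0$. In Lemma 3, take $K$ to be a constant multiple of $m$, large enough that the error is at most $\delta_0/3$. A $\delta_0/3$-optimal decision of (2) then minimizes $\Psi_p(P[y])$ within $\delta_0$. ∎

*Proof (Proposition 1).* Put $\Psi=\mathcal R_2(\cdot,[0,\infty),\varepsilon)$ and consider

$$P_0=\tfrac12\delta_{\varepsilon/2}+\tfrac12\delta_1\ \preceq\ P_1=\tfrac14\delta_0+\tfrac14\delta_\varepsilon+\tfrac12\delta_1.$$

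Let $u_0=\varepsilon\sqrt7/2$ and $u_1=\varepsilon\sqrt6/2$. The distribution $\frac12\delta_0+\frac12\delta_{1+u_0}$ is at distance $\varepsilon$ from $P_0$. So $\Psi(P_0)\ge(1+u_0)^2/4$.

For $P_1$, take $c=(1+u_1)/2$ and $\lambda=c/u_1>1$. The function $t\mapsto(t-c)^2-\lambda(t-z)^2$ is concave. For $z\in\{0,\varepsilon\}$, its maximum on $[0,\infty)$ is at $0$, since $\lambda z\le c$. For $z=1$, its maximum is at $1+u_1$. The inequality $\operatorname{Var}Q\le\mathbb E_Q(\zeta-c)^2$ and Theorem 1 give

$$\Psi(P_1)\le c^2+\lambda\Big(\varepsilon^2-\frac{\varepsilon^2}4-\frac{u_1^2}2\Big)=\frac{(1+u_1)^2}4<\Psi(P_0).$$

The standard deviation is 1-Lipschitz in $W_2$. By the shrinking step, $\sqrt{\mathcal R_2(P,[0,\infty),r)}$ is therefore 1-Lipschitz in $P$ and in $r$. So Lemma 5 applies to $\Psi$. Use the construction of Lemma 3 with $\Xi=\mathbb R_+^{m+2}$, for which every range is $[0,\infty)$, and conclude as in the previous proof. ∎
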